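\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exm}[thm]{Example}
\newtheorem{ass}[thm]{Assumption}
\numberwithin{equation}{section}
\def\prf{\medskip\noindent{\bf Proof}. }
\def\deprf{\quad$\square$\medskip}
\def\PP{\mathbb{P}}
\def\EE{\mathbb{E}}
\def\FF{\mathbb{F}}
\def\LL{\mathcal{L}}
\def\MM{\mathcal{M}}
\def\DD{\mathcal{D}}
\def\d{\mathrm{d}}
\def\one{\mathbf{1}}
\def\vz{\varepsilon}
\def\KL{\mathrm{KL}}
\def\law{\mathrm{law}}

\begin{document}
\title{A hierarchy theorem for iterated optimal stopping of semi-Markov processes with bounded costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract:} Optimal stopping of a discounted semi-Markov process can be rewritten as a semi-Markov decision process (SMDP). This paper studies the converse reduction, allowing $r$ nested stopping problems as in multiple stopping and impulse control. We consider stopping models whose kernels do not depend on the costs of the SMDP, whose costs are affine in them, and whose total discounted cost is at most $C$. The state space may be infinite. Size is measured by the length $n$, which bounds the number of distinct states on a trajectory and the number of choices at a stop. We construct SMDPs with $H$ decision epochs and values in $[0,1]$ for which any fixed uniform accuracy better than the trivial $1/2$ forces $n$ to be doubly exponential in $H$, when $r$ and $C$ are fixed. We also give a general upper bound. Together the bounds show that, for fixed $H$, $C$ and accuracy, and for $r$ dividing $H$, the worst-case length for SMDPs with $A$ actions is $\exp((\log A)^{H/r+o(1)})$. Finally, we show that for every $r$ and every fixed cost bound, $r+1$ stopping rights cannot be replaced by $r$ with only a polynomial increase in length.

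\section{Introduction}

Optimal stopping and stochastic control are connected by reductions in both directions. In one direction, B\"auerle \& Rieder \cite{BR11} treat stopping of a Markov chain as a decision process with two actions. For semi-Markov processes (SMPs), whose stopping theory was developed by Boshuizen \& Gouweleeuw \cite{BG93}, Chen, Guo \& Liao \cite{CGL21} constructed an equivalent semi-Markov decision process (SMDP) under the discount criterion, and extended the construction to a finite horizon in \cite{CGL21b}. Their discounted reduction adds one state, its kernel does not depend on the costs, and its cost rates are linear in the original costs. In the other direction, several important control problems are solved through stopping. Gittins \cite{G79} did this for bandits. Bensoussan \& Lions \cite{BL84} and Costa \& Davis \cite{CD89} solved impulse control by iterating a stopping operator, and Carmona \& Touzi \cite{CT08} reduced multiple stopping to a cascade of single stopping problems.

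It is natural to ask how far this second direction goes. Can every SMDP be rewritten as one stopping problem, or as a few nested ones, on a suitably enlarged state space? An SMDP with $H$ decision epochs is a cascade of $H$ stopping problems, because a choice among actions can be made by running through them and stopping at the preferred one. But a single stopping problem already contains arbitrarily many decisions separated by random events, so it is not clear that the nesting is needed. This paper shows that it is needed when the costs are bounded, and measures the price of reducing it.

Two lines of earlier work are close to this question. For one stopping problem on an acyclic chain, the optimality equation is an input convex ReLU network. Bakaev et al.\ \cite{BBHRY25} proved that such a network needs depth $n-1$ to compute the maximum of $n$ numbers exactly. Hertrich \& Loho \cite{HL24} obtained exponential size bounds from extension complexity, but that method cannot apply here, since an SMDP has a linear program of its own size. Secondly, if each intervention takes place at a prescribed epoch, a cascade is a public-coin interactive protocol. Babai \& Moran \cite{BM88} showed how to save rounds in such protocols, while Aiello, Goldwasser \& H{\aa}stad \cite{AGH90} and Gur \& Rothblum \cite{GR17} proved round hierarchies. In those models a round contains one decision, whereas a stopping round contains a long adaptive sequence of them. We know of no earlier hierarchy theorem that allows this free timing.

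Our contributions are the following. In all of them the stopping model has a fixed kernel in each of its $r$ rounds, costs that are affine in those of the SMDP, total discounted cost at most $C$, and stopping at jump epochs. (1). For all integers $H,t\geq1$ and $0<\delta\leq1/2$ we give an explicit SMDP with $H$ epochs and values in $[0,1]$, such that a model of length $n$ approximating its value uniformly within $1/2-\delta$ satisfies
$$
C^2r^3\log(n+1)\geq\delta^2(t+1)^{H/r}/40,
$$
see Theorem \ref{lower}. The number of states is unrestricted, and the length can be replaced by the effective horizon (Corollary \ref{horizon}). (2). We represent every SMDP with $H$ epochs, $A$ actions and total cost at most one by $r$ nested stopping problems (Theorem \ref{upper}). When $r$ divides $H$, the two bounds determine the exponent of $\log A$ in the logarithm of the optimal length (Theorem \ref{sharp}). (3). For a fixed cost bound, the hierarchy in the number of stopping rights is strict at every level (Corollary \ref{strict}). Unbounded costs are not treated.

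The hard SMDP combines Shamir's secret sharing \cite{S79} with the polynomial checking of Lund et al.\ \cite{LFKN92}. In the lower bound we replicate the randomness as in \cite{BM88} and use an information inequality familiar from Raz \cite{R98}. The step that handles free timing is the observation that a certain likelihood ratio is adapted, and so defines a randomized stopping time. The upper bound uses the sparse sampling of Kearns, Mansour \& Ng \cite{KMN02}.

Section 2 defines iterated stopping models and representations. Section 3 constructs the hard SMDP and two families of costs on which its value differs greatly. Section 4 shows that short stopping models cannot reproduce this difference, and proves the matching upper bound. Section 5 applies the results to multiple stopping and to an example.

\section{The iterated stopping model}

Fix a discount rate $\beta>0$. Logarithms are natural. Let $S$ be a finite or countably infinite state space. A semi-Markov kernel $Q(s,j|i)$ is the probability that a sojourn in $i$ lasts at most $s$ and ends with a jump to $j$. We write $S_l$ for the $l$-th jump epoch, $X_l$ for the state entered then, and $X(s)$ for the state at time $s$. Let $\Gamma$ be the set of stopping times with values in $\{0,1,\ldots,\infty\}$ for the filtration generated by $(S_l,X_l)$. Every kernel below satisfies the usual regularity condition.

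\begin{ass}
There are $s_0,\epsilon_0>0$ such that $\sum_jQ(s_0,j|i)\leq1-\epsilon_0$ for all $i\in S$.
\end{ass}

For functions $c,g:S\to[0,\infty)$, put
\begin{equation}\label{stop}
\mathrm{Stop}(Q,c,g)(i):=\inf_{\tau\in\Gamma}\EE_i\left[\int_0^{S_\tau}e^{-\beta s}c(X(s))\,\d s+e^{-\beta S_\tau}g(X_\tau)\right],
\end{equation}
where the last term is zero if $\tau=\infty$. By \cite[Theorems 4.2 and 4.3]{CGL21}, the infimum is attained, for every $i$, by the first $l$ at which $X_l$ belongs to $\{g=\mathrm{Stop}(Q,c,g)\}$.

The costs will depend on a parameter $\theta\in\Theta:=[0,1]^D$, where $D$ is a finite set.

\begin{defn}
An $r$-fold stopping model consists of an initial state $i_0$ and, for each round $k=1,\ldots,r$, of
\begin{itemize}
\item[(i)] a semi-Markov kernel $Q_k$ and finite nonempty sets $J_k(i)\subset S$ of restarting states, none of which depends on $\theta$;
\item[(ii)] a cost rate $c_k(i,\theta)$ and stopping costs $g_k(i,j,\theta)$, $j\in J_k(i)$, which are nonnegative and affine in $\theta\in\Theta$.
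\end{itemize}
Its value is $V(\theta):=V_1(i_0,\theta)$, where $V_{r+1}:=0$ and
$$
V_k(\cdot,\theta):=\mathrm{Stop}\big(Q_k,c_k(\cdot,\theta),\bar g_k\big),\qquad
\bar g_k(i):=\min_{j\in J_k(i)}\{g_k(i,j,\theta)+V_{k+1}(j,\theta)\}.
$$
The model is called pure if every $J_k(i)$ is a singleton.
\end{defn}

Thus in round $k$ the process runs under $Q_k$ until it is stopped at some state $i$. The decision maker then chooses $j\in J_k(i)$ and pays $g_k(i,j,\theta)$, and the next round starts at $j$. If a round is never stopped, the later rounds do not take place. A pure $1$-fold model is the problem of \cite{CGL21}. Pure models include multiple stopping with $r$ rights, and general models include impulse control with at most $r$ interventions and finitely many impulses at each state. For each $\theta$ there is an optimal strategy that stops every round at a hitting time and chooses the restarting state as a function of the stopped state.

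\begin{defn}
A model has length $n$ if $|J_k(i)|\leq n$ for all $k,i$, and almost every trajectory of every $Q_k$ visits at most $n$ distinct states. It has cost bound $C\geq1$ if, starting from any state in any round, the total discounted cost is almost surely at most $C$ for all strategies and all $\theta$.
\end{defn}

A model with $n$ states has length $n$. So does a model with infinitely many states and $|J_k(i)|\leq n$ in which every trajectory is absorbed after fewer than $n$ jumps. Any $C\geq1$ with $C\geq\beta^{-1}\max_k\sup c_k+\sum_k\sup g_k$ is a cost bound.

Next we describe the decision processes that are to be represented.

\begin{defn}
Let $\DD(H,A)$ be the class of finite SMDPs, with a given initial state, that have the following properties. The kernel does not depend on $\theta$, and the cost rates are nonnegative and affine in $\theta$. Each state has at most $A$ actions. Under every policy, the process is in an absorbing state with a single action after $H$ jumps, and the total discounted cost is almost surely at most $1$.

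Let $U(\theta)\in[0,1]$ be the minimal expected discounted cost of such an SMDP. A stopping model is an $\vz$-representation of it if, for some constant $\kappa$,
$$
|V(\theta)-\kappa-U(\theta)|\leq\vz,\qquad\forall\,\theta\in\Theta.
$$
\end{defn}

\begin{rem}
Some restriction on the way $\theta$ enters is necessary, for otherwise one could take $U(\theta)$ itself as a stopping cost. We use the restriction that the reduction of \cite{CGL21} satisfies in the opposite direction. No computability is required of the representation. A model without costs is always a $1/2$-representation, so only $\vz<1/2$ is of interest.
\end{rem}

For probability laws we use the relative entropy $\KL$, the mutual information $I$, and the total variation distance $\|\mu-\nu\|:=\sup_E|\mu(E)-\nu(E)|$. We need the chain rule and the following standard facts, see \cite{CT06}. Pinsker's inequality gives $\|\mu-\nu\|\leq\sqrt{\KL(\mu|\nu)/2}$. For every law $\nu$, we have $I(W;Z)\leq\EE\,\KL(\law(Z|W)|\nu)$. If $W^1,\ldots,W^K$ are independent, then
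\begin{equation}\label{super}
\sum_{l=1}^KI(W^l;Z)\leq I(W^1,\ldots,W^K;Z).
\end{equation}

\section{The separating semi-Markov decision process}

Fix integers $H,t\geq1$ and $0<\delta\leq1/2$. Put
\begin{equation}\label{par}
d:=\lceil(2t+1)H/\delta\rceil,\qquad N:=(t+1)^H,
\end{equation}
and choose a prime $q$ with $d^{10H}\leq q\leq2d^{10H}$. Note that $H\leq d$ and $N\leq d^H$. Consider the tree of words of length at most $H$ over $\{1,\ldots,d\}$. Its root is the empty word $\varnothing$, the children of $w$ are the words $wj$, and its leaves are the words of length $H$. A word counts as a prefix of itself. A polynomial always means a polynomial over $\FF_q$ of degree at most $t$.

\begin{defn}
The SMDP $\MM(H,t,\delta)$ has states $(w,x)$, where $w$ is a word and $x\in\FF_q$, and it starts at $(\varnothing,0)$. All sojourn times equal one. If $w$ is not a leaf, the cost rate is zero and the actions are the polynomials $P$ with $P(0)=x$. Under action $P$ the next state is $(wj,P(j))$, with $j$ uniform on $\{1,\ldots,d\}$. If $w$ is a leaf, the state is absorbing and its cost rate is $\beta e^{\beta H}(1-\theta_{w,x})$. Here $D$ is the set of pairs $(w,x)$ with $w$ a leaf.
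\end{defn}

The total discounted cost is $1-\theta_{w,x}$, where $(w,x)$ is the final state. Hence $\MM(H,t,\delta)\in\DD(H,q^t)$. The number of state-action pairs is at most $2d^Hq^{t+1}\leq d^{12H(t+1)}$. In the rest of this section, $U$ is the value of this SMDP.

A \emph{codeword below $w$} is an $\FF_q$-valued function $a$ on the words with prefix $w$ with the following property: for each such word $v$ that is not a leaf, there is a polynomial $P_v$ with
$$
P_v(0)=a(v),\qquad P_v(j)=a(vj)\quad(1\leq j\leq d).
$$
A uniform codeword below $w$ is generated by choosing $a(w)$ uniformly and then, from the top down, choosing each $P_v$ uniformly subject to its value at $0$. Each $a(v)$ and each $P_v$ is then uniform. We write $a|_v$ for the restriction of $a$ to the words with prefix $v$.

A \emph{plan} is a codeword $a$ below $\varnothing$ with $a(\varnothing)=0$. It defines $y(a)\in\{0,1\}^D$ by $y(a)_{w,x}:=\one_{\{a(w)=x\}}$. Using the action $P_v$ at each state $(v,a(v))$ shows that
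\begin{equation}\label{zero}
U(y(a))=0.
\end{equation}

We now define a second family of parameters. An \emph{array} $Z$ has entries $Z_{w,\sigma}$ for $w\neq\varnothing$ and $1\leq\sigma\leq N^2$, where $Z_{w,\sigma}$ is a codeword below $w$. Let $\nu$ be the uniform law on arrays. For each word $v$, define the list
$$
\LL(v):=\{Z_{w,\sigma}(v):\ w\text{ is a nonempty prefix of }v,\ 1\leq\sigma\leq N^2\},
$$
and define $G(Z)\in\{0,1\}^D$ by $G(Z)_{v,x}:=\one_{\{x\in\LL(v)\}}$. In contrast with (\ref{zero}), these parameters usually have a high cost.

\begin{lem}\label{noise}
We have $\int U(G(Z))\,\nu(\d Z)\geq1-\delta-1/N$.
\end{lem}

\prf Call $Z$ regular if, for every non-leaf $v$ and every polynomial $P$ with $P(0)\notin\LL(v)$, there are at most $2t+1$ indices $j$ with $P(j)\in\LL(vj)$. Call a state $(v,x)$ listed if $x\in\LL(v)$. The initial state is not listed. If $Z$ is regular, every action leads from an unlisted state to a listed one with probability at most $(2t+1)/d$. So under any policy the final state is listed with probability at most $H(2t+1)/d\leq\delta$, and $U(G(Z))\geq1-\delta$.

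It remains to bound the probability that $Z$ is not regular. Suppose that $v$ and $P$ violate the condition. If $w$ is a nonempty prefix of $v$, the polynomial of $Z_{w,\sigma}$ at $v$ has its value at $0$ in $\LL(v)$. It therefore differs from $P$, and agrees with $P$ at no more than $t$ points. Hence we can choose $2t+2$ distinct indices $j$, and for each of them an entry whose value at $vj$ is $P(j)$, such that no entry is used more than $t$ times.

For a fixed choice of $v$, indices and entries with this last property, the $2t+2$ values are independent and uniform under $\nu$. They lie on one polynomial with probability $q^{-(t+1)}$. There are at most $d^H(dHN^2)^{2t+2}$ choices, and $(dHN^2)^2\leq d^{8H}$. Thus $Z$ fails to be regular with probability at most $d^H(d^{8H}/q)^{t+1}\leq d^{-H}\leq1/N$.
\deprf

Our next aim is to hide a small part of a plan in an array. Let $T\subset D$ with $|T|<N$. Mark each leaf $w$ such that $(w,x)\in T$ for some $x$. Then, from the bottom up, mark a word if at least $t+1$ of its children are marked. A marked word of length $H-h$ has at least $(t+1)^h$ marked leaves below it, so the root is not marked. Let $B(T)$ be the set of marked words with no marked proper prefix. Every marked leaf has exactly one prefix in $B(T)$, and $|B(T)|\leq|T|$.

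\begin{lem}\label{indep}
If $T$ is fixed and $a$ is a uniform plan, the restrictions $a|_w$, $w\in B(T)$, are independent uniform codewords.
\end{lem}

\prf Let $v$ be a word with no marked prefix. We show, by induction from the leaves, that given $a(v)$ the restrictions $a|_w$ with $w\in B(T)$ below $v$ are independent and uniform. There is nothing to prove if $v$ is a leaf. Otherwise, given $P_v$, the restrictions to the subtrees of the children of $v$ are independent. For an unmarked child, the restrictions of interest below it are independent and uniform whatever $P_v$ is, by induction. There are at most $t$ marked children, and they belong to $B(T)$. Given $P_v(0)$, the values of $P_v$ at these children are independent and uniform, and hence so are the corresponding restrictions. This completes the induction, and $v=\varnothing$ gives the lemma.
\deprf

\begin{defn}
Let $a$ be a plan and $|T|<N$. To \emph{insert $(a,T)$} is to draw an array from $\nu$, to draw independent uniform indices $\sigma(w)\in\{1,\ldots,N^2\}$, and to replace the entry at $(w,\sigma(w))$ by $a|_w$ for each $w\in B(T)$.
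\end{defn}

The following lemma says that insertion reproduces $y(a)$ on $T$, and is almost undetectable even if $T$ depends on $a$.

\begin{lem}\label{insert}
(a). If $Z$ is obtained by inserting a fixed pair $(a,T)$, then $\PP(G(Z)_e\neq y(a)_e)\leq1/N$ for each $e\in T$.

(b). Let $a\mapsto T(a)$ be any map with $|T(a)|<N$. If $a$ is a uniform plan and $Z$ is obtained by inserting $(a,T(a))$, then $\KL(\law(Z)|\nu)\leq1/N$.
\end{lem}

\prf (a). Let $e=(v,x)$. Exactly one of the entries that define $\LL(v)$ has been replaced, and its value at $v$ is $a(v)$. So a discrepancy requires one of the other entries to take the value $x$ at $v$. This has probability at most $HN^2/q\leq1/N$.

(b). Write $B_a:=B(T(a))$, and let $\chi_w$ be the number of codewords below $w$. The density of $Z$ with respect to $\nu$ is
$$
\varphi(z)=\EE_{a,\sigma}\prod_{w\in B_a}\chi_w\one_{\{z_{w,\sigma(w)}=a|_w\}}.
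$$
Let $(a',\sigma')$ be an independent copy of $(a,\sigma)$, and let $B^*$ be the set of $w\in B_a\cap B_{a'}$ with $\sigma(w)=\sigma'(w)$. Integrating entry by entry gives
\begin{align*}
\int\varphi^2\,\d\nu&=\EE\prod_{w\in B^*}\chi_w\one_{\{a'|_w=a|_w\}}\\
&\leq\EE_a\sum_{B'\subset B_a}\PP(\sigma=\sigma'\text{ on }B')\ \EE_{a'}\prod_{w\in B'}\chi_w\one_{\{a'|_w=a|_w\}}.
\end{align*}
For fixed $a$, Lemma \ref{indep}, applied to the set $T(a)$ and the plan $a'$, shows that the last expectation equals $1$. Hence
$$
\int\varphi^2\,\d\nu\leq\EE_a\sum_{B'\subset B_a}N^{-2|B'|}\leq(1+N^{-2})^N\leq e^{1/N}.
$$
By Jensen's inequality, $\KL(\law(Z)|\nu)\leq\log\int\varphi^2\,\d\nu\leq1/N$.
\deprf

\section{The simulated strategy and the optimal length}

By (\ref{zero}) and Lemma \ref{noise}, the SMDP has cost zero at $y(a)$ and cost close to one at a typical $G(Z)$. We now show that a short stopping model cannot behave in this way. The reason is that its optimal strategy for $y(a)$ can be simulated by a decision maker who knows only $Z$.

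\begin{prop}\label{sim}
Let $V$ be the value of an $r$-fold stopping model on $\Theta$ with length $n$ and cost bound $C$, and let $a$ be a uniform plan. Then
$$
\int V(G(z))\,\nu(\d z)\leq\EE\,V(y(a))+5Cr^{3/2}\sqrt{\log(n+1)}\ N^{-1/(2r)}.
$$
\end{prop}

\prf \emph{Step 1: messages and a single coordinate.} Let $\omega_1,\ldots,\omega_{r+1}$ be independent. For $k\leq r$, the variable $\omega_k$ contains a trajectory of $Q_k$ from each starting state, and round $k$ uses the one that begins at its own starting state. The variable $\omega_{r+1}$ is uniform on $[0,1]$.

A \emph{message} is either $\infty$ or a pair $(l,j)\in\{1,\ldots,n\}^2$. The pair means: stop at the first visit to the $l$-th distinct state of the trajectory, and use the $j$-th restarting state there, in a fixed ordering. The message $\infty$ means that the round is never stopped, and then all later messages are $\infty$. For each plan $a$, fix an optimal strategy for $y(a)$ that uses hitting times. Its behaviour in round $k$ is described by a message $m_k$, which is a function of $(a,\omega_1,\ldots,\omega_k)$ with at most $n^2+1$ values. Put
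$$
h_k:=(\omega_1,m_1,\ldots,\omega_k,m_k),
$$
and let $h_0$ be empty.

The record $h_r$ determines the total discounted cost as an affine function $R:\Theta\to[0,C]$. Let $\rho$ be its gradient and $R_-$ its minimum, so that $R_-+\|\rho\|_1\leq C$. Use $\omega_{r+1}$ to draw a coordinate $e\in D$ with probability $|\rho_e|/\|\rho\|_1$, choosing a fixed coordinate if $\rho=0$. Put
$$
\tilde R(\theta):=\begin{cases}R_-+\|\rho\|_1\theta_e,&\rho_e>0;\\ R_-+\|\rho\|_1(1-\theta_e),&\rho_e\leq0.\end{cases}
$$
Then $0\leq\tilde R\leq C$, and the average of $\tilde R(\theta)$ over $\omega_{r+1}$ is $R(\theta)$ for every $\theta$.

\emph{Step 2: an auxiliary experiment.} Let $K:=\lceil N^{1/r}\rceil-1$, so that
\begin{equation}\label{K}
K^r<N,\qquad2K\geq N^{1/r}.
\end{equation}
Form a tree with one vertex at level $1$, in which each vertex at level $k\leq r$ has $K$ children at level $k+1$. Label each vertex at level $k$ with an independent copy of $\omega_k$, and let $W$ be the collection of all labels. Draw a uniform plan $a$ independently of $W$. Along each of the $K^r$ branches, run the strategy for $y(a)$ and obtain a coordinate as in Step 1. Let $T$ be the set of these coordinates, and obtain $Z$ by inserting $(a,T)$.

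From now on $\omega_k,m_k,h_k,e$ and $\tilde R$ refer to the first branch, and $\PP$ is the law of this experiment. The labels are independent of $a$, so $\EE\,\tilde R(y(a))=\EE\,V(y(a))$. Since $e\in T$, Lemma \ref{insert}(a) gives
\begin{equation}\label{ideal}
\EE\,\tilde R(G(Z))\leq\EE\,V(y(a))+C/N.
\end{equation}
For fixed $W$, the set $T$ is a function of $a$. Hence Lemma \ref{insert}(b) gives $\KL(\law(Z|W)|\nu)\leq1/N$, and therefore
\begin{equation}\label{leak}
I(W;Z)\leq1/N,\qquad\|\law(Z)-\nu\|\leq(2N)^{-1/2}.
\end{equation}

\emph{Step 3: the next trajectory is almost independent of the past and of $Z$.} For $1\leq k\leq r+1$, let
$$
\Delta_k:=\big\|\law(Z,h_{k-1},\omega_k)-\law(Z,h_{k-1})\otimes\law(\omega_k)\big\|.
$$
By (\ref{leak}) and Pinsker's inequality, $\Delta_1\leq(2N)^{-1/2}$. For $k\geq2$, let $W_k$ consist of the labels of the $K$ children of the level-$(k-1)$ vertex on the first branch. They are independent of each other and of $\omega_{<k}:=(\omega_1,\ldots,\omega_{k-1})$. By the chain rule,
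\begin{align*}
I(W_k;Z,h_{k-1})&=I(W_k;Z\,|\,\omega_{<k})+I(W_k;m_1,\ldots,m_{k-1}\,|\,Z,\omega_{<k})\\
&\leq I(W;Z)+(k-1)\log(n^2+1)\leq1+2r\log(n+1).
\end{align*}
Permuting these $K$ children together with their subtrees changes neither $T$ nor $h_{k-1}$. So each of the $K$ labels has the same mutual information with $(Z,h_{k-1})$. By (\ref{super}), Pinsker's inequality and (\ref{K}),
\begin{equation}\label{Delta}
\Delta_k\leq\sqrt{1+2r\log(n+1)}\ N^{-1/(2r)},\qquad2\leq k\leq r+1.
\end{equation}

\emph{Step 4: an adapted likelihood ratio.} Fix $k\leq r$. For an array $z$ and a message $m$, define
$$
\lambda_k(m):=\frac{\PP(Z=z,\,m_k=m\mid h_{k-1},\omega_k)}{\PP(Z=z\mid h_{k-1})},\qquad\Lambda_k:=\sum_m\lambda_k(m).
$$
The numerator is obtained by averaging over the insertion, the remaining labels, and the plans consistent with $h_{k-1}$. If no plan is consistent with $h_{k-1}$, or the denominator vanishes, we set $\lambda_k:=0$.

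The key property is the following. \emph{For $m\neq\infty$, the number $\lambda_k(m)$ depends on $\omega_k$ only through the trajectory of round $k$ up to the stopping epoch specified by $m$.} Indeed, fix $a$ and all the other labels. Whether $m_k=m$ is decided by this initial segment, because the strategy uses a stopping time. On that event, every branch through the vertex carrying $\omega_k$ uses only this segment, both for its cost and for its next starting state. The other branches do not use $\omega_k$. So $T$, and with it the conditional law of $Z$, depends only on the segment. Averaging preserves this property, since the law of the plan and the remaining labels given $h_{k-1}$ does not involve $\omega_k$.

We can now define a strategy for the parameter $G(z)$. In round $k$, given the record $h_{k-1}$, draw an independent uniform $\xi\in[0,1]$. Go through the messages $(l,j)$ in lexicographic order, and obey the first one at which the cumulative sum of the $\lambda_k(l,j)$ exceeds $\xi$. If there is none, never stop. Lexicographic order agrees with the order of the stopping epochs. So, by the key property, for each fixed $z$, $h_{k-1}$ and $\xi$ this rule is a stopping time together with a choice of restarting state.

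Let $\hat\lambda_k(m)$ be the probability that the rule selects $m$. If $\sum_{m\neq\infty}\lambda_k(m)\leq1$, then $\hat\lambda_k$ and $\lambda_k$ differ only at $\infty$. Otherwise $\hat\lambda_k\leq\lambda_k$ at every message. As $\hat\lambda_k$ has total mass one, in both cases
\begin{equation}\label{mass}
\sum_m|\hat\lambda_k(m)-\lambda_k(m)|=|1-\Lambda_k|.
\end{equation}

\emph{Step 5: comparison of the two experiments.} Let $\hat\PP$ be the following law. Draw $Z$ from its marginal law under $\PP$, draw $\omega_1,\ldots,\omega_{r+1}$ independently of it, and generate the messages by the rule of Step 4. Given $(Z,h_{k-1})$, round $k$ applies a randomized stopping time to a fresh trajectory. By (\ref{stop}), the conditional expected cost of that round, plus the discounted value $V_{k+1}$ at the restarting state, is at least $V_k$ at the starting state. Combining these inequalities for $k=1,\ldots,r$ yields
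\begin{equation}\label{real}
\EE\,V(G(Z))\leq\hat\EE\,R(G(Z))=\hat\EE\,\tilde R(G(Z)).
\end{equation}

Under $\PP$, the label $\omega_k$ is independent of $h_{k-1}$. Therefore, with respect to $\law(Z,h_{k-1})\otimes\law(\omega_k)$ and counting measure on messages, the law of $(Z,h_k)$ has density $\lambda_k$. In particular, the mean of $|1-\Lambda_k|$ under this product law is $2\Delta_k$. By (\ref{mass}), if we start from the $\PP$-law of $(Z,h_{k-1})$ and perform one round as under $\hat\PP$, we obtain a law at distance $\Delta_k$ from the $\PP$-law of $(Z,h_k)$.

Applying a common transition kernel does not increase total variation. So, by induction, the laws of $(Z,h_r)$ under $\PP$ and $\hat\PP$ are within $\sum_{k\leq r}\Delta_k$. Appending $\omega_{r+1}$ adds at most $\Delta_{r+1}$. Since $0\leq\tilde R\leq C$ and $0\leq V\leq C$, the estimates (\ref{ideal}), (\ref{leak}), (\ref{Delta}) and (\ref{real}) give
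$$
\int V(G(z))\,\nu(\d z)-\EE\,V(y(a))\leq C\left(\frac1N+\frac2{\sqrt{2N}}+\frac{r\sqrt{1+2r\log(n+1)}}{N^{1/(2r)}}\right).
$$
Using $\log(n+1)\geq\log2$, the right side is at most $5Cr^{3/2}\sqrt{\log(n+1)}\,N^{-1/(2r)}$.
\deprf

The main lower bound follows.

\begin{thm}\label{lower}
Let $H,t,r\geq1$ be integers and $0<\delta\leq1/2$. If an $r$-fold stopping model with length $n$ and cost bound $C$ is a $(1/2-\delta)$-representation of $\MM(H,t,\delta)$, then
\begin{equation}\label{main}
C^2r^3\log(n+1)\geq\frac{\delta^2}{40}(t+1)^{H/r}.
\end{equation}
\end{thm}

\prf By (\ref{zero}), Lemma \ref{noise} and the definition of a representation,
$$
\int V(G(z))\,\nu(\d z)-\EE\,V(y(a))\geq1-\delta-\frac1N-2\left(\frac12-\delta\right)=\delta-\frac1N.
$$
Put $\eta:=Cr^{3/2}\sqrt{\log(n+1)}\,N^{-1/(2r)}$. Then $1/N\leq\eta/\sqrt{\log2}\leq1.21\,\eta$. Proposition \ref{sim} gives $\delta\leq6.21\,\eta$, and squaring proves (\ref{main}).
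\deprf

A discounted model need not have finite length. In that case its effective horizon plays the same role.

\begin{cor}\label{horizon}
Suppose that an $r$-fold model with cost bound $C$ is a $(1/2-2\delta)$-representation of $\MM(H,t,\delta)$. Suppose also that, for all $k$ and $i$,
$$
|J_k(i)|\leq n_0,\qquad\sum_j\int_0^\infty e^{-\beta s}Q_k(\d s,j|i)\leq\gamma<1.
$$
Then (\ref{main}) holds with $n=\max\{n_0,\ell+1\}$, where $\ell:=\lceil(1-\gamma)^{-1}\log(rC/\delta)\rceil$.
\end{cor}

\prf Add to the state a counter of the jumps made in the current round. At the $\ell$-th jump, send the process to an absorbing state from which no further cost is incurred. The new model has length $n$ and cost bound $C$. Let $\tilde V_k$ be its values when the counter is zero. Since $V_k\leq C$ and the expected discount factor at the $\ell$-th jump is at most $\gamma^\ell$,
$$
\sup|V_k-\tilde V_k|\leq C\gamma^\ell+\sup|V_{k+1}-\tilde V_{k+1}|.
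$$
So the value changes by at most $rC\gamma^\ell\leq\delta$, and Theorem \ref{lower} applies to the new model.
\deprf

We turn to the upper bound, which holds for every SMDP in the class.

\begin{thm}\label{upper}
Let $A\geq2$ and $0<\vz<1/2$. Put $b:=\lceil H/r\rceil$ and $p:=\lceil2H^2\vz^{-2}\log A\rceil$. Every SMDP in $\DD(H,A)$ has a finite pure $r$-fold $\vz$-representation, with $\kappa=0$, cost bound $1$ and length
$$
n=A^{1+p+\cdots+p^{b-1}}+2.
$$
In particular, $n=A+2$ if $r\geq H$.
\end{thm}

\prf Consider the finite tree of state-action histories of the SMDP. To a history $z$ with $H$ jumps, attach the conditional expected total discounted cost $u_z(\theta)\in[0,1]$, which is affine in $\theta$. A finite discounted SMDP has a deterministic stationary optimal policy, and such a policy ignores the sojourn times. So $U(\theta)$ is obtained by backward induction on this tree. Add epochs with a single action, so that the depth is $rb$.

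Round $k$ starts in a state that records a law $\mu$ on the histories of depth $(k-1)b$. In round $1$, this is the point mass at the root. The first jump draws a history from $\mu$ and a sample tree below it. To form the sample tree, draw $p$ independent successors for each action, and repeat this independently from each successor, for $b-1$ generations in all.

A \emph{selection} chooses an action at the root of the sample tree, then at each successor sampled for the chosen action, and so on through all $b-1$ generations. There are at most $n-2$ selections. Each selection determines a law $\mu'$ on the histories of depth $kb$: follow its actions, move uniformly among the sampled successors, and use the true transition law at the last step.

The subsequent jumps of round $k$ run through the selections in a fixed order, and then enter an absorbing state $\partial$. Stopping at a selection costs nothing and restarts at $\mu'$ if $k<r$, and it costs $\sum_z\mu'(z)u_z(\theta)$ if $k=r$. Stopping at the starting state or at $\partial$ costs $1$ and restarts in a cost-free absorbing state. The cost rate is $\beta$ at $\partial$ and zero elsewhere, so the discounted cost from $\partial$ is $1$ under every strategy. This model is finite and pure, and it has length $n$ and cost bound $1$.

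First ignore the discounting before $\partial$, and call the resulting value $V^0$. Within a round, minimizing over selections is backward induction on the sample tree. At a sampled generation, the value is the minimum of at most $A$ averages, each of $p$ independent identically distributed variables in $[0,1]$. By Hoeffding's lemma, the expectation of this minimum is below the minimum of the expectations by an amount between $0$ and $\sqrt{(\log A)/(2p)}$. The amount is zero at the added epochs. These errors add over the epochs, so
$$
0\leq U(\theta)-V^0(\theta)\leq H\sqrt{(\log A)/(2p)}\leq\vz/2.
$$
Finally, let all sojourn times equal a number $s>0$ with $e^{-\beta rns}\geq1-\vz/2$. Then $(1-\vz/2)V^0\leq V\leq V^0$, which proves the theorem.
\deprf

Let $n^*(A)$ be the least $n$ such that every SMDP in $\DD(H,A)$ has an $r$-fold $\vz$-representation with length $n$ and cost bound $C$.

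\begin{thm}\label{sharp}
Fix $H,r\geq1$, $C\geq1$ and $0<\vz<1/2$. There are $c_1,c_2>0$ such that, for all large $A$,
$$
c_1\left(\frac{\log A}{\log\log A}\right)^{H/r}\leq\log n^*(A)\leq c_2(\log A)^{\lceil H/r\rceil}.
$$
If $r$ divides $H$, then $n^*(A)=\exp\big((\log A)^{H/r+o(1)}\big)$ as $A\to\infty$.
\end{thm}

\prf The upper bound is Theorem \ref{upper}. For the lower bound, let $\delta:=1/2-\vz$. By (\ref{par}), the SMDP $\MM(H,t,\delta)$ has $q^t=\exp(O(t\log t))$ actions per state as $t\to\infty$. Hence it belongs to $\DD(H,A)$ for $t=\lfloor c\log A/\log\log A\rfloor$, if $c>0$ is small enough and $A$ is large. Now apply Theorem \ref{lower}.
\deprf

\begin{rem}
Two questions remain open here. If $r$ does not divide $H$, Theorem \ref{sharp} only places the exponent between $H/r$ and $\lceil H/r\rceil$. Also, (\ref{main}) says nothing once $C$ exceeds $(t+1)^{H/(2r)}$, and we do not know whether the hierarchy persists without any cost bound.
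\end{rem}

\section{An application to multiple stopping}

We first show that each additional stopping right enlarges the class of value functions that can be approximated at polynomial length. This remains true if the model with fewer rights may use other kernels, infinitely many states and a choice of impulses.

\begin{cor}\label{strict}
Fix $r\geq1$, $C\geq1$ and $0<\vz<1/2$. For arbitrarily large $A$, there is a finite pure $(r+1)$-fold stopping model with length $A+2$, cost bound $1$ and value $V'$ that has the following property. If an $r$-fold model with length $n$ and cost bound $C$ satisfies $\sup_\theta|V(\theta)-\kappa-V'(\theta)|\leq\vz$ for some constant $\kappa$, then
$$
\log n\geq c\left(\frac{\log A}{\log\log A}\right)^{1+1/r},
$$
where $c>0$ depends only on $r$, $C$ and $\vz$. In particular, $n$ is not bounded by any polynomial in $A$.
\end{cor}

\prf Let $\delta:=(1/2-\vz)/2$, $H:=r+1$ and $A:=q^t$, with $t$ large. Theorem \ref{upper} gives a pure $(r+1)$-fold $\delta$-representation of $\MM(H,t,\delta)$ with length $A+2$ and cost bound $1$. Let $V'$ be its value. The $r$-fold model in the statement is then a $(1/2-\delta)$-representation of $\MM(H,t,\delta)$. Since $\log A$ is of order $t\log t$, the result follows from Theorem \ref{lower}.
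\deprf

The last example takes $t=1$. It shows that when the number of epochs grows, the length can be almost exponential in the size of the SMDP.

\begin{exm}
Consider the calibration of a system whose modules form a tree of depth $H$, each non-terminal module having $d$ submodules. The current module has a setting $x\in\FF_q$. The operator chooses an adjustment $u\in\FF_q$. A uniformly random submodule $j$ is then selected, and it receives the setting $x+uj$. If the terminal module $w$ receives the setting $x$, the total discounted cost is $1-\theta_{w,x}$. With $d=\lceil3H/\delta\rceil$ and $q$ as in Section 3, this is the SMDP $\MM(H,1,\delta)$. Its number $M$ of state-action pairs satisfies $d^{10H}\leq M\leq d^{24H}$.

Fix $r$ and $\delta$, and allow any cost bound $C\leq2^{H/(4r)}$. By Theorem \ref{lower}, every $r$-fold $(1/2-\delta)$-representation has
$$
\log(n+1)\geq\frac{\delta^2}{40r^3}\,2^{H/(2r)}.
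$$
For large $H$ we have $d\leq(\log M)^2$, and hence $H\geq\log M/(48\log\log M)$. Therefore
$$
n\geq\exp\big(M^{c/\log\log M}\big)
$$
for some $c>0$ depending only on $r$ and all large $H$. On the other hand, Theorem \ref{upper} shows that $H$ stopping rights give any accuracy with length $q+2\leq M+2$.

For instance, let $H=60$, $\delta=1/4$ and $C=1$, so that $d=720$ and $M<10^{4200}$. With sixty rights, a length below $10^{1715}$ suffices for any accuracy. With two rights, even accuracy $1/4$ requires $\log(n+1)\geq2^{30}/5120$, and so $n>10^{90000}$. With one right, which is the setting of \cite{CGL21}, it requires $\log(n+1)>10^{15}$.
\end{exm}

\end{document}
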